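# THE PRICE OF BOOTSTRAPPING THE WHOLE ERROR OF A DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Let $f$ range over a Hölder ball of densities of order $s$ on $[0,1]^p$. If the law of the entire error $\hat f-f$ is to be estimated within a small constant in total variation, the best $L^2$ rate of $\hat f$ is the minimax rate for smoothness $s-p/2$. If this law is to be found exactly, using a random sample size that is at most $n$ with probability 0.9, the best rate is the one for smoothness $s-p$. The two tasks are impossible for $s\le p/2$ and $s\le p$, respectively.

For $p=1$, a sequential estimate of the distribution function whose error is exactly $n^{-1/2}$ times a Brownian bridge exists if and only if $s>1/2$. The sample size needed with probability 0.9 has order $n^{s/(2s-1)}$ for $1/2<s<1$ and order $n$ for $s>1$.

*AMS subject classifications.* Primary 62G09, 62G07; secondary 62L12, 62B15.

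*Key words and phrases.* Smoothed bootstrap, bootstrap process, minimax rate, exact simulation, Knothe map, Brownian bridge.

**0. Introduction.** Let $X_1,X_2,\dots$ be independent observations with density $f$ and distribution function (df) $F$. The *bootstrap process* of Falk and Reiss (1989) is the difference between the bootstrap df of an estimation error and its true df. For a sample quantile they show that it has order $n^{-1/4}$. When $f$ has two derivatives, resampling from a kernel estimate $\hat f$ lowers this to almost $n^{-2/5}$, and the leading term is then a multiple of $\hat f-f$ at the quantile. They close by noting that, for a variant of their smoothing, a second bootstrap estimates the law of the remaining error.

Smoothing thus helps because $\hat f$ is accurate, and to assess the result we need the law of $\hat f-f$. For a single quantile these two demands hardly conflict, since slight undersmoothing removes the bias. Later refinements, such as Hall, DiCiccio and Romano (1989), Hall (1992) and Ho and Lee (2005), also treat one functional at a time. We ask how accurate $\hat f$ can be when the bootstrap process has to be small for *all* functionals of $\hat f-f$ at once, and whether that process can be made to vanish.

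Over a Hölder ball of order $s$ in dimension $p$, the answer is as follows. The first row is classical [see Tsybakov (2009)].

| Bootstrap error in total variation | Possible if and only if | Best $L^2$ rate | $s=2$, $p=1$ |
|---|---|---|---|
| unrestricted | $s>0$ | $n^{-s/(2s+p)}$ | $n^{-2/5}$ |
| at most a small constant | $s>p/2$ | $n^{-(2s-p)/(4s)}$ | $n^{-3/8}$ |
| zero, with random sample size | $s>p$ | $n^{-(s-p)/(2s-p)}$ | $n^{-1/3}$ |

On the line, an approximately correct bootstrap therefore costs half a derivative and an exactly correct one costs a full derivative. Theorem 1.3 also describes the passage between these rates. Its lower bounds cover all estimators and all ways of estimating their laws. Random sample sizes are controlled in probability, and we claim nothing about their moments.

Section 2 treats the df. Nussbaum (1996) proved that density estimation is asymptotically equivalent to Gaussian white noise for $s>1/2$ and densities bounded away from zero. See also Brown and Zhang (1998) and Brown, Carter, Low and Zhang (2004). We show that white noise with drift $f$ can be produced from the data with no approximation precisely when $s>1/2$. The cost of doing so has a second threshold at $s=1$.

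The result closest to the middle row is that of Bickel and Ritov (2003): a density estimate with the minimax rate cannot also estimate the means of all uniformly bounded functions efficiently. Our bound for fixed sample sizes is an argument of the same kind. Related effects appear in Leahu (2011) for posterior distributions and in Derumigny and Schmidt-Hieber (2023) for bias and variance. Exact pivots from random sample sizes go back to Stein (1945), and Huber (2013) obtains one for a bounded mean. We know of no earlier counterpart of the last row.

The main lower bound adapts Knothe's (1957) proof of the Brunn–Minkowski inequality. Its two regimes resemble those of pure and approximate differential privacy [Hardt and Talwar (2010), Steinke and Ullman (2016)]. The constructions use a Hermite kernel that turns Poisson counts into normal variables, followed by the Bernoulli factory of Keane and O'Brien (1994); see also Nacu and Peres (2005). Signed kernels are used for approximate reductions between models by Lou, Bresler and Pananjady (2024).

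**1. Bootstrapping the error of a density estimate.** Fix $p\in\mathbb N$, $s>0$ and $R>1$, and put $\alpha:=s/p$. Let $k_s$ be the largest integer strictly below $s$. Let $\mathcal F$ consist of the densities on $[0,1]^p$ whose derivatives of orders $0,\dots,k_s$ are bounded by $R$, those of order $k_s$ being Hölder continuous with exponent $s-k_s$ and constant $R$. This set is compact in the supremum norm.

Positive constants $c,C$ depend only on $s,p,R$. For probability measures, $\|P-Q\|:=\sup_B|P(B)-Q(B)|$. The letter $G$ denotes a standard normal variable and $\varphi$ its density.

A *procedure* may use independent random numbers and observes $X_1,\dots,X_N$, where $N$ is a stopping time that is almost surely finite under every $f\in\mathcal F$. It returns an estimate $\hat f\in L^2[0,1]^p$, which need not be a density. It also returns a Borel probability measure $H$ on $L^2$, called its *report*, for example a bootstrap law. Writing $\mathcal L_f$ for laws under $f$, define

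$$\Delta:=\sup_{f\in\mathcal F}E_f\|H-\mathcal L_f(\hat f-f)\|,\qquad \Delta':=\sup_{f\in\mathcal F}E_f\|H-\mathcal L_f(\hat f-f\mid H)\|. \tag{1.1}$$

The first norm is the supremum of the absolute bootstrap process over all measurable functionals of the error. The conditional version allows an exact report to depend on the data, for instance through a pilot sample.

Let $\varepsilon_{\rm seq}(n,\delta)$ be the infimum of those $\varepsilon$ for which some procedure satisfies $\Delta\le\delta$ and

$$\inf_{f\in\mathcal F}P_f\{N\le n,\ \|\hat f-f\|_2\le\varepsilon\}\ge0.9. \tag{1.2}$$

Define $\varepsilon_{\rm fix}(n,\delta)$ in the same way with $N\equiv n$, and put

$$r(n,L):=n^{-1/2}(nL)^{p/(4s)}.$$

**1.3 THEOREM.** *There is an absolute constant $\delta_0>0$ for which the following statements hold. They also hold with $\Delta'$ in place of $\Delta$.*

(i) *If $s>p/2$ and $0<\delta\le\delta_0$, then $\varepsilon_{\rm fix}(n,\delta)\ge c\,r(n,L)$, where $L=\delta^{-2}$.*

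(ii) *If $s>p/2$ and $0\le\delta\le\delta_0$, then $\varepsilon_{\rm seq}(n,\delta)\ge c\,r(n,L)$, where*
$$L=\min\{\log(1/\delta),\ n^{p/(2s-p)}\}.$$

(iii) *In both cases the upper bound $C\,r(n,L)$ holds whenever $n\ge C$ and $r(n,L)\le1/\log n$. It is attained with a nonrandom centered Gaussian report.*

(iv) *If $s\le p$, no procedure has $\Delta=0$. If $s\le p/2$, none has $\Delta\le\delta_0$.*

The lower bounds use the following submodel. Take $\psi\in C^\infty$ with compact support in $(0,1)^p$, $\int\psi=0$ and $\int\psi^2=1$. Let $D$ be the $p$th power of an integer. Divide the cube into $D$ equal cubes, and let $\psi_1,\dots,\psi_D$ be the copies of $\psi$ on them, normalized in $L^2$. Put

$$t:=c_0D^{-\alpha-1/2},\qquad f_\mu:=1+\sum_j\mu_j\psi_j,\qquad\mu\in[-t,t]^D.$$

We fix $c_0\le1$, independently of $D$, so that $f_\mu\in\mathcal F$ and $|f_\mu-1|\le D^{-\alpha}/2$. Write $P_\mu$ for $P_{f_\mu}$.

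The idea of the first lemma is that an estimate $Y$ cannot follow a perturbation $\mu$ that is invisible in the data. The reported density must then be large at $Y-\mu$ for nearly all $\mu$. Letting $\mu$ point slightly against $Y$ spreads $Y-\mu$ over too large a volume for this to be possible.

**1.4 LEMMA.** *Let a procedure return an estimate $Y\in\mathbb R^D$ of $\mu$ and a report $H$ on $\mathbb R^D$. Assume that one of the errors in* (1.1), *formed with $Y-\mu$ over the submodel, is at most $\delta$. Let $\sigma>0$ satisfy*
$$P_0\{N\le n,\ |Y|_1\le D\sigma\}\ge3/4.$$
*Suppose that $0<\rho\le1/4$ and*

$$nD^{-2\alpha}\le1,\qquad \rho D^{-\alpha}\min\{(nD)^{1/2},n\}\le1,\qquad\delta\le\delta_1e^{-2D\rho^2}, \tag{1.5}$$

*where $\delta_1:=e^{-52}$. Then $\sigma\ge c\rho D^{1/2-\alpha}$.*

PROOF. Let $A$ be the event in the hypothesis. On $A$ the output depends only on $X_1,\dots,X_n$ and the random numbers, so we may use the likelihood ratio $\Lambda_\mu:=\prod_{i\le n}f_\mu(X_i)$. With $S_j:=\sum_{i\le n}\psi_j(X_i)$,

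$$|\log\Lambda_\mu|\le|\langle\mu,S\rangle|+nD^{-2\alpha}. \tag{1.6}$$

Under $P_0$ the $S_j$ are centered and uncorrelated, with variance $n$ and $E_0|S_j|\le nD^{-1/2}$.

*Step 1: reductions.* Suppose that the unconditional error is at most $\delta$, and let $H_\mu$ be the law of $Y-\mu$ under $P_\mu$. By (1.6), $E_0|\log\Lambda_\mu|\le2$. Hence $A\cap\{\Lambda_\mu\ge e^{-8}\}$ has $P_0$-probability at least $1/2$. Integrating
$$\|H_\mu-H_0\|\le\|H-H_\mu\|+\|H-H_0\|$$
over this event gives $\|H_\mu-H_0\|\le4e^8\delta$. We then replace the report by the constant $H_0$. In either case we may thus assume that the conditional error is at most $\delta':=4e^8\delta$.

Keeping $A$ unchanged, add to $Y$ an independent vector uniform on $[-\sigma,\sigma]^D$. Let $h_H$ be the density of the convolution of $H$ with this uniform law. Now $|Y|_1\le2D\sigma$ on $A$. Under $P_\mu$, the law of $(H,Y)$ is within $\delta'$ of the law in which $H$ is unchanged and $Y$ has conditional density $h_H(\cdot-\mu)$.

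*Step 2: a coupling.* Let $Q:=P_0(\cdot\mid A)$. Under $Q$, the vector $Y$ has a conditional density $a(y\mid H)=\prod_ja_j$, where $a_j$ is the density of $Y_j$ given $H,Y_1,\dots,Y_{j-1}$. Let $U_j$ be the corresponding conditional df evaluated at $Y_j$. Then $U$ is uniform on $[0,1]^D$ and independent of $H$.

Adjoin an independent vector $\xi$, uniform on $[-1,1]^D$, and set

$$w_j:=1-\xi_j^2,\qquad\mu_j:=t(\xi_j-\rho w_jU_j).$$

For fixed $U_j$, the map $\xi_j\mapsto\mu_j/t$ is an increasing bijection of $[-1,1]$ with derivative $1+2\rho U_j\xi_j$. Let $\pi$ be the law of $\mu$. Note that $\mu$ is independent of $H$ under $Q$.

Let $Q_0$ be the product of $\pi$ and the $Q$-law of $(H,Y)$. Mutual information is at most the expected divergence of the conditional law from any fixed law, here the uniform one. The laws of $(\mu,H,Y)$ therefore satisfy

$$\mathrm{KL}(Q,Q_0)\le-D\,E\log(1+2\rho U_1\xi_1)\le D\rho^2. \tag{1.7}$$

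Let $\mathbb P$ be the law of $(\mu,H,Y)$ when $\mu$ is first drawn from $\pi$ and the procedure is then run under $P_\mu$. Let $\mathbb P'$ have the same $(\mu,H)$-marginal and give $Y$ the conditional density $h_H(\cdot-\mu)$. Then

$$\|\mathbb P-\mathbb P'\|\le\delta',\qquad d\mathbb P\ge\tfrac34\bar\Lambda\,dQ_0,$$

where $\bar\Lambda(\mu,H,y):=E_0(\Lambda_\mu\mid A,H,Y=y)$.

*Step 3: three estimates under $Q$.* First, (1.5) and (1.6) give

$$E_Q|\log\Lambda_\mu|\le\tfrac43\big(t(nD)^{1/2}+\rho t\min\{Dn^{1/2},nD^{1/2}\}\big)+1\le4.$$

Since $\bar\Lambda=E_Q(\Lambda_\mu\mid\mu,H,Y)$, the inequalities of Jensen and Markov show that $\bar\Lambda\ge e^{-40}$ with probability at least 0.9.

Second, decompose the $(\mu,H)$-marginal of $\mathbb P$ with respect to that of $Q_0$. Let $\lambda$ be the density of the absolutely continuous part, and let $\mathcal N$ be a null set carrying the singular part. The measures $Q$ and $Q_0$ have the same $(\mu,H)$-marginal. So with probability at least 0.9 we have $(\mu,H)\notin\mathcal N$ and $\lambda\le10$.

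Third, for fixed $(\xi,H)$ the map $y\mapsto y-\mu$ is triangular. Its $j$th coordinate is an increasing, locally absolutely continuous bijection of $\mathbb R$ in $y_j$, with derivative $1+\rho tw_ja_j$. Substituting one coordinate at a time, beginning with the last, we obtain

$$E_Q\left[\frac{h_H(Y-\mu)}{a(Y\mid H)}\prod_j(1+\rho tw_ja_j)\right]\le1.$$

Superadditivity of the geometric mean gives

$$\prod_j(1+\rho tw_ja_j)\ge\Big(1+\rho t\Big(a(Y\mid H)\prod_jw_j\Big)^{1/D}\Big)^D.$$

The ball $\{|y|_1\le2D\sigma\}$ has volume at most $(4e\sigma)^D$, so $a(Y\mid H)\ge(4e\sigma)^{-D}/10$ with probability at least 0.9. As $-E\log w_1<1$, also $\prod_jw_j\ge e^{-10D}$ with probability at least 0.9. Consequently, with probability at least 0.7,

$$h_H(Y-\mu)\le10e^{-g}a(Y\mid H),\qquad g:=D\log(1+c\rho t/\sigma).$$

*Step 4: comparison.* Let $B$ be the set of $(\mu,H,y)$ on which all three estimates hold. Then $Q(B)\ge1/2$. The inequality $\mathrm{KL}(Q,Q_0)\ge-Q(B)\log Q_0(B)-\log2$ and (1.7) yield $Q_0(B)\ge\frac14e^{-2D\rho^2}$. Moreover,

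$$\delta'\ge\mathbb P(B)-\mathbb P'(B)\ge\big(\tfrac34e^{-40}-100e^{-g}\big)Q_0(B).$$

If $g>46$, the bracket exceeds $e^{-40}/2$, which contradicts (1.5). Thus $g\le46$, and

$$c\rho t/\sigma\le e^{46/D}-1\le e^{46}/D.\qquad\square$$

The upper bounds need two further lemmas. Let $q(\cdot,f)$, $f\in\mathcal F$, be probability densities with respect to a $\sigma$-finite measure on a standard Borel space. Call the family *regular* if $q(y,\cdot)$ is positive and continuous for each $y$, and $\bar q:=\sup_fq(\cdot,f)$ is integrable.

A *partial sampler* for $q$ is a procedure that either declares failure or returns a point. We require that the point have a subdensity $a(y,f)\le q(y,f)$ which is continuous in $f$.

**1.8 LEMMA.** *Given a partial sampler for a regular family $q$, discard its output with an additional probability 0.01. After a failure or a discard, sampling can be continued so that the final output has density exactly $q(\cdot,f)$ for every $f\in\mathcal F$.*

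PROOF. We first realize an event of probability $u(f)$ for any continuous $u:\mathcal F\to(0,1)$, by the argument of Keane and O'Brien. There are finitely valued estimates $\tilde f_m\in\mathcal F$, based on $m$ observations, that are uniformly consistent in the supremum norm. Indeed, one may minimize the Kolmogorov distance to the empirical df over a finite $1/m$-net, because $F\mapsto f$ is uniformly continuous by compactness.

Put $u_1:=u$. Given a continuous $u_k:\mathcal F\to(0,1)$, set

$$v_k(f):=P_f\{u_k(\tilde f_m)\ge1/2\},\qquad u_{k+1}:=(4u_k-v_k)/3.$$

As $m\to\infty$, $v_k$ tends uniformly to 0 on $\{u_k\le1/4\}$ and to 1 on $\{u_k\ge3/4\}$. Also $u_k$ is bounded away from 0 and 1. Hence there is a least $m=m_k$ for which the continuous function $u_{k+1}$ has its values in $(0,1)$. With these choices,

$$u=\sum_{k\ge1}\tfrac14\big(\tfrac34\big)^{k-1}v_k.$$

It suffices to draw $k$ with these geometric weights and observe whether $u_k(\tilde f_{m_k})\ge1/2$.

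Now put $b:=q-0.99a\ge0.01q$. After a failure or discard, propose $y$ from the density proportional to $\bar q$. Accept it with probability $b(y,f)/(2\bar q(y))$, using the preceding construction on fresh observations, and repeat until acceptance. This is measurable in $y$, since each $m_k$ is determined by extrema of continuous functions on the compact metric space $\mathcal F$.

The repetition ends almost surely and yields the density $b/\int b$. It is started with probability $\int b$, so the final density is $0.99a+b=q$. □

**1.9 LEMMA.** *Let $\chi_1,\dots,\chi_d\ge0$ satisfy $\sum_l\chi_l\le1$ and $\int\chi_lf\le w$ for all $l$ and $f\in\mathcal F$. Let $\tau>0$ and $M\ge200w/\tau^2$. There is a partial sampler for $\bigotimes_lN(\int\chi_lf,\tau^2)$ that uses a Poisson number of observations with mean $M$ and fails with probability at most $6d\exp(-M^2\tau^2/50)$.*

PROOF. Assign an observation $x$ to class $l$ with probability $\chi_l(x)$. The class counts are independent and Poisson, so it is enough to treat one count $V$, with mean $\lambda$. Put

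$$b:=M\tau,\qquad m:=\lambda/b,\qquad\zeta:=2e^{-b^2/50}.$$

Then $\lambda\le b^2/200$, and after division by $\tau$ the target is $N(m,1)$. Define

$$u_k(z):=\varphi(z)E\big(1+(z+iG)/b\big)^k=\varphi(z)b^{-k}\mathrm{He}_k(z+b),$$

where $\mathrm{He}_k$ is the monic Hermite polynomial for the weight $\varphi$. Rotation invariance of the complex normal law and the Poisson generating function give

$$\int u_k=1,\qquad Eu_V(z)=\varphi(z-m).$$

The zeros of $\mathrm{He}_k$ lie in $[-2\sqrt k,2\sqrt k]$. Thus $u_k(z)\ge0$ when $k\le b^2/16$ and $|z|\le b/2$.

We bound the parts outside this range. For $k\le b^2/16$,

$$\int_{|z|>b/2}|u_k|\le Ee^{b|G|/16}\int_{|z|>b/2}e^{b|z|/16}\varphi(z)\,dz\le2e^{-47b^2/512}\le\zeta.$$

For $|z|\le b/2$ we have $\varphi(z)\le e^{\lambda/2+m^2/2}\varphi(z-m)$, and therefore

$$\begin{aligned}
E\big[|u_V(z)|;\,V>b^2/16\big]&\le2^{-b^2/16}\varphi(z)\,E(3+2|G|/b)^V\\
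&\le2^{1-b^2/16}e^{2\lambda+2m^2}\varphi(z)\le\zeta\varphi(z-m).
\end{aligned}$$

If $V\le b^2/16$, return a point from the subdensity $u_V(z)1\{|z|\le b/2\}/(1+\zeta)$. In all other cases declare failure. The first bound shows that this subdensity has mass at most one. The second shows that its expectation is at most $\varphi(z-m)$ everywhere, and at least $(1-2\zeta)\varphi(z-m)$ on $[-b/2,b/2]$. Since $P\{|G+m|>b/2\}\le\zeta$, the failure probability is at most $3\zeta$. □

PROOF OF THEOREM 1.3. Take $\delta_0:=\delta_1^2$. For the lower bounds put $Y_j:=\int\psi_j\hat f$ and project $H$ in the same way. This increases neither error in (1.1), and $|Y-\mu|_2\le\|\hat f-f_\mu\|_2$.

*Proof of* (i). Let $D$ be the least $p$th power with $D\ge(n/\delta^2)^{1/(2\alpha)}$, and let $\mu\in\{-t,t\}^D$. By Pinsker's inequality, the laws of the sample under $P_0$ and $P_\mu$ are within $\delta$. For any half-space $B$, consecutive terms of

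$$P_0\{Y\in B\},\quad E_0H(B),\quad E_\mu H(B),\quad P_\mu\{Y-\mu\in B\},\quad P_0\{Y-\mu\in B\}$$

therefore differ by at most $\delta$. It follows that

$$P_0\{x<\langle Y,\mu\rangle\le x+t^2D\}\le4\delta,\qquad x\in\mathbb R.$$

Averaging over the signs and using (1.2) and Chebyshev's inequality, we find a $\mu$ with $P_0\{|\langle Y,\mu\rangle|\le2t\varepsilon\}\ge1/2$. Hence $1/2\le4\delta(1+4\varepsilon/(tD))$, and so

$$\varepsilon\ge tD/(64\delta)\ge c\,r(n,\delta^{-2}).$$

Only linear functionals of the error were used in this part.

*Proof of* (ii). Let $D$ be the least $p$th power with $D\ge(nL)^{1/(2\alpha)}$. From $1\le L\le n^{1/(2\alpha-1)}$ we get $L\le D$. Put $\rho:=\frac14(L/D)^{1/2}$.

The first two conditions of (1.5) hold by the choice of $D$. The third holds because $\delta\le\delta_1\delta^{1/2}\le\delta_1e^{-L/2}$. Lemma 1.4 with $\sigma=\varepsilon D^{-1/2}$ gives

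$$\varepsilon\ge cL^{1/2}D^{1/2-\alpha}\ge c\,r(n,L).$$

*Proof of* (iv). Choose $n$ with $P_0\{N\le n\}\ge0.9$. The $\psi_j$ are orthogonal to all functions that are constant on each of the $D$ cubes. Since $\hat f\in L^2$, it follows that $|Y|_2\to0$ almost surely as $D\to\infty$. Choose positive numbers $\varepsilon_D\to0$ with $P_0\{|Y|_2\le\varepsilon_D\}\ge0.9$.

For large $D$, Lemma 1.4 applies with $\rho=1/4$ if the error is zero, and with $\rho=D^{-1/2}/4$ if it is at most $\delta_0$. It gives $\varepsilon_D\ge cD^{1-\alpha}$ in the first case and $\varepsilon_D\ge cD^{1/2-\alpha}$ in the second. These force $\alpha>1$ and $\alpha>1/2$, respectively.

*Proof of* (iii). Put $D_j:=2^{jp}$. Let $V_j$ be the space of piecewise polynomials of degree at most $k_s$ on the dyadic cubes of side $2^{-j}$. Take an orthonormal basis of $V_0$. For $j\ge1$, obtain one of $V_j\ominus V_{j-1}$ by rescaling a fixed orthonormal basis of $V_1\ominus V_0$ to each cube of side $2^{1-j}$.

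The resulting basis $(e_{jl})$ of $L^2$ has at most $CD_j$ elements at level $j$. With $\theta_{jl}(f):=\int e_{jl}f$, scaling and Taylor's formula give

$$\sum_l|e_{jl}|\le CD_j^{1/2},\qquad\int|e_{jl}|\le CD_j^{-1/2},\qquad|\theta_{jl}(f)|\le CD_j^{-\alpha-1/2}. \tag{1.10}$$

Let $K$ be a large constant, and let $J$ be least with $D_J\ge K(nL)^{1/(2\alpha)}$. By assumption, $D_J\le CKn/\log^2n$. Choose $0<\gamma<2\alpha-1$, with $\gamma<2\alpha-2$ if $\alpha>1$, and put

$$\sigma_j^2:=\frac{C_1}{n}\begin{cases}(D_J/D_j)^{1/2},&j\le J,\\(D_J/D_j)^{1+\gamma},&j>J.\end{cases}$$

The report $H$ is the law of $\sum\sigma_jG_{jl}e_{jl}$, with independent standard normal $G_{jl}$. Its mean squared norm is at most $CD_J/n\le CK\,r(n,L)^2$. We must produce, up to $\delta$ in total variation, independent coefficients with laws $N(\theta_{jl}(f),\sigma_j^2)$.

For each $j\le J$, apply Lemma 1.9 to the positive and negative parts of the $e_{jl}$, divided by $CD_j^{1/2}$, and take rescaled differences. Use a separate sample for each level. Here $w=C/D_j$ and $\tau=c\sigma_jD_j^{-1/2}$, so a Poisson mean $M_j=C\sigma_j^{-2}$ suffices. Fix $C_1$ so that $\sum_{j\le J}M_j\le n/2$.

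Since $M_j^2\tau^2\ge cn/D_J$, the probability that some level fails, or that more than $n$ observations are needed, is smaller than any power of $1/n$. The Gaussian family of these finitely many coefficients is regular.

For $j>J$, divide the coefficients by $\sigma_j$. Their target law is then the standard Gaussian product measure $\nu$, shifted by $m(f):=(\theta_{jl}(f)/\sigma_j)_{j>J}$. By (1.10), $|m_{jl}(f)|\le\bar m_{jl}:=CD_j^{-\alpha-1/2}/\sigma_j$. Summing geometric series,

$$\sum\bar m_{jl}^2\le CK^{-2\alpha}/L,\qquad\text{and, if }\alpha>1,\qquad\sum\bar m_{jl}\le Cn^{1/2}D_J^{1/2-\alpha}. \tag{1.11}$$

We distinguish three cases.

*Fixed sample size, $L=\delta^{-2}$.* Draw the standardized fine coefficients from $\nu$. Return $\hat f=0$ if a coarse level fails or the sample runs out. The total variation error is at most the probability of this event plus $|m(f)|_2$. For large $K$ the latter is at most $\delta/2$. The former is at most $\delta/2$ for large $n$, since $r(n,L)\le1$ implies $\delta\ge n^{-\alpha}$.

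*Random sample size, $L=\log(1/\delta)$.* Truncate $m(f)$ to a vector $m'(f)$ on finitely many levels, with $\sup_f|m-m'|_2\le\delta/2$. Put

$$\ell(z,f):=\exp\big(\langle m',z\rangle-|m'|_2^2/2\big),\qquad q:=\frac{\max(\ell,0.99)}{\int\max(\ell,0.99)\,d\nu}.$$

For large $K$, (1.11) and the Gaussian tail bound give $\nu\{\ell<0.99\}\le e^{-2L}=\delta^2$. The denominator thus lies in $[1,1+\delta^2]$, and $q$ is within $\delta/2+\delta^2\le\delta$ of the target.

The family $q$ is regular and $q\ge0.98$. Drawing from $\nu$ and keeping the result with probability 0.98 is therefore a partial sampler for $q$. Combine it with the coarse samplers and apply Lemma 1.8 to the product family.

*Random sample size, $L=n^{1/(2\alpha-1)}$.* Here $r(n,L)\le1/\log n$ forces $\alpha>1$, and (1.11) gives $\sum\bar m_{jl}\le CK^{1/2-\alpha}$. Put $\Gamma(z):=\sum\bar m_{jl}|z_{jl}|$. On $\{\Gamma<\infty\}$, which has full measure, the exact target density

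$$q(z,f)=\exp\big(\langle m(f),z\rangle-|m(f)|_2^2/2\big)$$

is positive and continuous in $f$. It is bounded by the integrable function $e^\Gamma$, so it is regular.

For large $K$ we have $\nu\{\Gamma>0.01\}\le0.01$, and $q\ge0.98$ on $\{\Gamma\le0.01\}$. Draw $z$ from $\nu$, fail if $\Gamma(z)>0.01$, and otherwise keep $z$ with probability 0.98. This is a partial sampler, and Lemma 1.8 applied to the product family gives error zero.

In the last two cases $P_f\{N\le n\}\ge0.95$ for large $n$, uniformly in $f$. In all three cases Markov's inequality under $H$ now yields (1.2) with $\varepsilon=C\,r(n,L)$. As $H$ is nonrandom, $\Delta=\Delta'$. □

The last two rows of the table are special cases.

**1.12 COROLLARY.** *If $s>p/2$ and $\delta\in(0,\delta_0]$ is fixed, both $\varepsilon_{\rm fix}(n,\delta)$ and $\varepsilon_{\rm seq}(n,\delta)$ have exact order $n^{-(2s-p)/(4s)}$. If $s>p$, then $\varepsilon_{\rm seq}(n,0)$ has exact order $n^{-(s-p)/(2s-p)}$.*

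For the procedures just constructed, the error laws under any two members of $\mathcal F$ are within $2\delta$. A smoothed bootstrap that reruns the procedure on draws from any pilot density in $\mathcal F$ is therefore accurate to $2\delta$. When $\delta=0$, its bootstrap process vanishes identically for every functional of the error. Letting $\delta\to0$ in part (i) shows that no fixed sample size achieves this.

**2. An exact Brownian bridge for the distribution function.** Let $p=1$. Call a procedure *$n$-exact* if it returns a continuous function $\hat F$ such that $n^{1/2}(\hat F-F)$ is a standard Brownian bridge under every $f\in\mathcal F$. Let $N^*(n)$ be the least $m$ for which some $n$-exact procedure satisfies $\inf_fP_f\{N\le m\}\ge0.9$.

**2.1 THEOREM.** *For each $n$, an $n$-exact procedure exists if and only if $s>1/2$. As $n\to\infty$,*

$$N^*(n)\asymp\begin{cases}n^{s/(2s-1)},&1/2<s<1,\\ n,&s>1.\end{cases}$$

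*For $s=1$ we have $cn\le N^*(n)\le n^{1+o(1)}$.*

PROOF. *Lower bounds.* Given an $n$-exact procedure, put $Y_j:=-\int\psi_j'\hat F$. Under $P_\mu$, the vector $Y-\mu$ has law $N(0,I/n)$. Choose $m$ with $P_0\{N\le m\}\ge0.9$. Apply Lemma 1.4 with $m$ in place of $n$, $\delta=0$, $\rho=1/4$ and $\sigma=10n^{-1/2}$. It gives

$$n^{-1/2}\ge cD^{1/2-s}\qquad\text{whenever}\qquad\min\{(mD)^{1/2},m\}\le D^s. \tag{2.2}$$

If $s\le1/2$, taking $D$ large shows that $n\le C$. But averaging $k$ independent runs gives a $kn$-exact procedure for every $k$. Hence no exact procedure exists.

If $s>1/2$, the choices $D=\lceil m^{1/s}\rceil$ and $D=\lceil m^{1/(2s-1)}\rceil$ in (2.2) give $m\ge cn^{s/(2s-1)}$ and $m\ge cn$, respectively.

*Reduction of the upper bounds.* It suffices to treat large $n$, since adding an independent bridge lowers $n$. It also suffices to produce $Y=F+n^{-1/2}W$, with $W$ a Brownian motion, because we can then put $\hat F(x):=Y(x)-x(Y(1)-1)$.

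Let $D$ be a power of two. By the Lévy–Ciesielski construction, $Y$ is determined by two independent groups of Gaussian variables. The first consists of its increments over the $D$ dyadic intervals of length $1/D$. Lemma 1.9, with $w=R/D$ and $\tau=(nD)^{-1/2}$, supplies a partial sampler for them for any $M\ge200Rn$. Its failure probability is at most

$$6D\exp\{-M^2/(50nD)\}. \tag{2.3}$$

The second group consists of the variables $z_h:=n^{1/2}\int h\,dY$, where $h$ runs through the orthonormal Haar functions with supports of length at most $1/D$. Their law is $\nu$ shifted by $m_h(f):=n^{1/2}\int hf$. Write $q(z,f)$ for its density with respect to $\nu$.

*The case $s>1$.* Take $D\asymp n/\log^2n$ and $M=200Rn$, so that (2.3) tends to zero. Under $\nu$, the variable $\zeta_{jl}:=\sum_hz_h\int he_{jl}$ is centered normal. Its standard deviation is the $L^2$ distance of $e_{jl}$ from the step functions on the $D$ intervals, which is at most $C\min(1,D_j/D)$.

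Use the version $\langle m(f),z\rangle=n^{1/2}\sum\theta_{jl}(f)\zeta_{jl}$. By (1.10), this series is dominated by

$$\Gamma:=Cn^{1/2}\sum_{j,l}D_j^{-s-1/2}|\zeta_{jl}|.$$

For $1/2<\beta<\min(1,s-1/2)$,

$$E\Gamma+\sup_f|m(f)|_2\le Cn^{1/2}\sum_jD_j^{1/2-s}(D_j/D)^\beta\le Cn^{1/2}D^{-\beta}\to0.$$

Since $\Gamma$ is a sum of absolute standard normal variables with summable weights, Jensen's inequality gives $Ee^\Gamma<\infty$. Thus $q$ is regular. Draw $z$ from $\nu$, fail if $\Gamma>0.01$, and otherwise keep $z$ with probability 0.98. For large $n$ this is a partial sampler, and Lemma 1.8 gives $N^*(n)\le Cn$.

*The case $1/2<s<1$.* Here some of the fine coordinates must also be correlated with the data. Put

$$D_*:=n^{1/(2s-1)},\qquad M_*:=(nD_*)^{1/2}=D_*^s.$$

Take $D\asymp D_*/\log^2n$ and $M=M_*$. Again (2.3) tends to zero.

For $d=D,2D,4D,\dots$, put $x_d:=d/D_*$. The $d$ Haar functions with supports of length $1/d$ satisfy

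$$|m_h(f)|\le\bar m_d:=Cn^{1/2}d^{-s-1/2},\qquad d\,\bar m_d=Cx_d^{1/2-s}.$$

These bounds are summable over $h$, so $q$ is regular. Also $\sup_f|m(f)|_2^2\le CnD^{-2s}\to0$.

For a large constant $K$, let $b_d:=Kx_d^{-1/4}$ if $x_d\le K$, and $b_d:=0$ otherwise. At level $d$ take a fresh Poisson sample with mean $M_d:=b_d(nd)^{1/2}$. Then

$$\sum_dM_d\le CK^{5/4}M_*. \tag{2.4}$$

Let $S_h$ be the sign of $h$ at the first observation of that sample in its support, and let $S_h:=0$ if there is none. The $S_h$ are independent. If $\lambda_h$ is the expected number of observations in the support, then $\lambda_h\le\bar\lambda_d:=RM_d/d$ and

$$E_fS_h=\omega_hb_dm_h(f),\qquad\omega_h:=\int_0^1e^{-\lambda_hv}\,dv\in[1-\bar\lambda_d,1].$$

Let $z^*$ denote $z$ truncated to $[-b_d,b_d]$. Given the signs, draw the $z_h$ independently from the densities $\varphi(z)(1+S_hz^*/b_d)$, using $\varphi$ when $b_d=0$. Their unconditional density with respect to $\nu$ is continuous in $f$ and equals

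$$\prod_h(1+\omega_hm_hz_h^*)\le q(z,f)\exp\big(\Gamma+|m(f)|_2^2/2\big),$$

where now

$$\Gamma:=\sum_d\bar m_d\sum_{h\text{ at level }d}\big((|z_h|-b_d)_++\bar\lambda_d|z_h|\big).$$

Whatever the signs, $|z_h|$ has the law of $|G|$. Using $E(|G|-b)_+\le Cb^{-4}$, we find

$$E_f\Gamma\le C\sum_{x_d\le K}x_d^{1/2-s}\big(K^{-4}x_d+KD_*^{s-1}x_d^{-3/4}\big)+C\sum_{x_d>K}x_d^{1/2-s}.$$

Since $x_d\ge c/\log^2n$ and $s<1$, the right side is at most $CK^{1/2-s}+o(1)$. Fix $K$ so that $P_f\{\Gamma>0.01\}\le0.01$ for large $n$.

The function $\Gamma$ does not involve $f$. Failing when $\Gamma>0.01$, and otherwise keeping $z$ with probability 0.98, is therefore a partial sampler for $q$. Lemma 1.8 and (2.4) give $N^*(n)\le CM_*=Cn^{s/(2s-1)}$.

Finally, the class with $s=1$ is contained in each class with $s<1$, which gives the remaining upper bound. □

The threshold $s=1$ is due to exactness alone. For any $s>1/2$, take $D\asymp n/\log^2n$ and $M=200Rn$, and draw all fine coordinates from $\nu$. This uses $O_P(n)$ observations, and its total variation error is at most (2.3) plus $Cn^{1/2}D^{-\min(s,1)}$, which tends to zero. For $s<1$, removing this vanishing error raises the sample size from order $n$ to order $n^{s/(2s-1)}$.

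**Final remark.** We have not determined the exact order of $N^*(n)$ at $s=1$, nor the risks in Theorem 1.3 outside the range $r(n,L)\le1/\log n$. The continuation in Lemma 1.8 serves to prove existence and is not proposed as a practical algorithm.
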